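# TREE SELECTION FOR GRAPHICAL VECTOR AUTOREGRESSIONS: HARDNESS AND APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a tree for a vector autoregression whose inverse covariances vanish off the edges of a graph. At order zero and at infinite order, the best fitting tree is a maximum weight spanning tree. We show that at every order in between the problem is NP-hard, even for processes arbitrarily close to white noise. It is also NP-hard to decide whether the best tree accounts for almost all or almost none of the dependence between the components. If the univariate spectra are bounded above and below, a simple rule approximates the optimal gain within a factor logarithmic in the condition number. Unless P = NP, this factor is optimal up to an iterated logarithm.

*Mathematics Subject Classification.* Primary 62M10; Secondary 62H22, 68Q17.

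*Key words and phrases.* Graphical interaction models, inverse covariance, Whittle likelihood, model selection, Chow-Liu algorithm, NP-hardness.

## 1. INTRODUCTION

Conditional independences between the components of a stationary Gaussian time series correspond to zeros in its inverse spectral matrix (Dahlhaus 2000). Eichler (n.d., 2006) used this to define parametric models VAR(p,G), in which the inverse covariances vanish beyond lag $p$ and off the edges of a graph $G$. He derived likelihood equations of the same form as in covariance selection, and he proved that a version of AIC, minimized over orders and graphs, is asymptotically efficient. For a given graph, fitting is a convex problem (e.g. Avventi et al. 2013). For large numbers of components, the search over graphs is usually replaced by a penalized fit (Songsiri and Vandenberghe 2010).

For independent observations, the search can be carried out exactly in the class of trees. The deviance of a tree is a sum over its edges, so the best tree is a maximum weight spanning tree (Chow and Liu 1968). The same argument gives the forest with minimal AIC (Edwards et al. 2010). The decomposition persists for time series with unrestricted spectra (Bach and Jordan 2004), and related spanning tree methods have been given by Materassi and Innocenti (2010) and Quinn et al. (2013). Hardness results are known for other classes of graphs, such as polytrees (Dasgupta 1999), paths (Meek 2001) and graphs of treewidth two (Srebro 2003).

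In this paper, we ask whether the best tree can also be found for the models VAR(p,G). This question does not seem to have been considered. Although the answer is positive for $p=0$ and $p=\infty$, it is negative in a strong sense for every other order. For any $\delta>0$, it is NP-hard to distinguish processes for which some tree removes a fraction $1-\delta$ of the Kullback-Leibler information left by the empty graph from those for which no tree removes more than a fraction $\delta$. This holds even if the conditional independence graph of the process is itself a known tree.

In Section 2, we describe the models and show that selection from bivariate fits can be inconsistent. In Section 3, we prove that exact selection is NP-hard for weakly dependent processes. Section 4 contains the main result on hardness of approximation, and Section 5 gives a selection rule whose guarantee nearly matches it. The lemmas are proved in the Appendix.

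## 2. GRAPHICAL AUTOREGRESSIONS ON TREES

Let $X$ be a $d$-variate stationary Gaussian process with mean zero and covariances $R(u)=\mathbb E\,X(t+u)X(t)'$. We write $z=e^{-i\lambda}$ and denote by $\langle g\rangle$ the average of a function $g$ over $\lambda\in[-\pi,\pi]$. The spectral matrix is normalized as $f(\lambda)=\sum_uR(u)z^u$. We assume that

$$c^{-1}\mathbb 1_d\le f(\lambda)\le c\,\mathbb 1_d\qquad\text{for all }\lambda. \tag{2.1}$$

**Definition 2.1** (Graphical autoregression). For a graph $G$ on $\{1,\dots,d\}$, let $\mathcal K(p,G)$ be the space of Hermitian matrix functions $K=\sum_{|u|\le p}K(u)z^u$ with real coefficients such that $K_{ab}=0$ whenever $a\neq b$ are not adjacent. The model VAR(p,G) consists of the processes whose inverse spectral matrix belongs to $\mathcal K(p,G)$ and is positive definite for all $\lambda$.

The Kullback-Leibler information between $X$ and the process with inverse spectral matrix $K$ is

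$$J(K,f)=\tfrac12\big\langle \operatorname{tr}(Kf)-\log\det(Kf)-d\big\rangle\ \ge 0 .$$

Let $I(p,G)$ be its infimum over the model. The *gain* of $G$ over the empty graph is

$$\Delta(p,G)=I(p,\emptyset)-I(p,G).$$

A graph with $n$ edges has $k(p,G)=d(p+1)+n(2p+1)$ parameters. For $T$ untapered observations with periodogram $\hat f$, Eichler's criterion and its deterministic target are, up to an additive constant,

$$C_T(p,G)=\inf_K\tfrac12\big\langle\operatorname{tr}(K\hat f)-\log\det K\big\rangle+\frac{k(p,G)}T,\qquad L_T(p,G)=I(p,G)+\frac{k(p,G)}{2T}.$$

In statements about complexity, $d$ is part of the input, and a spectral matrix is given by rational functions of $z$ with rational coefficients.

Now let $G$ be a forest. Suppose that bounded functions $g_{aa}$ and $g_{ab}=\overline{g_{ba}}$ are given on its vertices and edges. Suppose also that $g_{aa}$ and $1-r_{ab}$ have a positive lower bound, where $r_{ab}=|g_{ab}|^2/(g_{aa}g_{bb})$. These entries have a positive definite completion $g$ whose inverse vanishes off $G$ (cf. Lauritzen 1996, Section 5.3). It satisfies

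$$\det g=\prod_ag_{aa}\prod_{a-b}(1-r_{ab}) \tag{2.2}$$

and, with $b$ ranging over the neighbours of $a$,

$$(g^{-1})_{ab}=-\frac{g_{ab}}{g_{aa}g_{bb}(1-r_{ab})},\qquad (g^{-1})_{aa}=\frac1{g_{aa}}\Big(1+\sum_{b}\frac{r_{ab}}{1-r_{ab}}\Big). \tag{2.3}$$

We call $g$ *admissible* if the given entries have the same Fourier coefficients as those of $f$ at the lags $|u|\le p$. Let $f_a^{(p)}$ be the spectrum of the Yule-Walker approximation of order $p$ to $X_a$.

**Lemma 2.2.** *Let $G$ be a forest, let $g$ be admissible, and put*

$$D(g)=\frac12\sum_a\big\langle\log (f^{(p)}_a/g_{aa})\big\rangle-\frac12\sum_{a-b}\big\langle\log(1-r_{ab})\big\rangle .$$

*Then $D(g)-J(K,g)\le\Delta(p,G)\le D(g)$ for every positive definite $K\in\mathcal K(p,G)$.*

For $p=0$ we may take the entries of $g$ from $R(0)$, and without a bound on the order we may take them from $f$. In both cases $K=g^{-1}$ is allowed, and the gain is a sum over the edges. For all other orders, $g^{-1}$ in general has too many lags. The next lemma reduces these orders to $p=1$.

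**Lemma 2.3.** *Let $\tilde I$ refer to the spectral matrix $\tilde f(\lambda)=f(p\lambda)$, where $p\geq 1$. Then $\tilde I(q,G)=I(\lfloor q/p\rfloor,G)$ for all $q$ and $G$.*

One might still weight each edge by the gain of its bivariate fit. This can fail even if the model is correct.

**Example 2.4.** Let $X_2,\xi_1,\xi_3$ be independent standard white noises, and set

$$\begin{aligned}X_1(t)&=X_2(t+1)+2X_2(t)+X_2(t-1)+\sigma\xi_1(t),\\ X_3(t)&=X_2(t+1)-X_2(t-1)+\sigma\xi_3(t).\end{aligned}$$

The two transfer functions $q_1,q_3$ satisfy $|q_1|^2+|q_3|^2=8+8\cos\lambda$, since their contributions at lag two cancel. The matrix $\sigma^2f^{-1}$ has diagonal $(1,\ \sigma^2+8+8\cos\lambda,\ 1)$. Its entries in positions $(1,2)$, $(3,2)$ and $(1,3)$ are $-q_1$, $-q_3$ and $0$. Thus $X$ belongs to VAR(1,G) for the path $1-2-3$.

The gain of a single edge $a-b$ is $\frac12\log(s_a^2s_b^2/\det\Sigma_{ab})$, where $s_a^2$ and $\Sigma_{ab}$ are the residual variances of the univariate and bivariate Yule-Walker fits of order one. For $\sigma=0$, the four variables $X_a(t),X_a(t-1),X_b(t),X_b(t-1)$ are linearly independent for both true edges, whereas

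$$X_1(t)-X_1(t-1)=X_3(t)+X_3(t-1).$$

As $\sigma\to0$, the gains of the true edges therefore stay bounded and that of $1-3$ diverges. For small $\sigma$, the maximum weight spanning tree contains the one edge that is absent.

The cancellation in this example is the source of all our hardness results. It is related to the failure of chordal decompositions for polynomial matrices (Zheng and Fantuzzi 2023).

## 3. TREE SELECTION UNDER WEAK DEPENDENCE

Let $H$ be a connected graph on $\{1,\dots,d\}$ with maximum degree at most three and adjacency matrix $A$. We consider the moving average process with

$$f(\lambda)=\mathbb 1_d+2\varepsilon\cos(\lambda)A. \tag{3.1}$$

**Lemma 3.1.** *Let $G$ be a forest. Suppose that $G\cap H$ has $n$ edges and vertex degrees $n_a$. Then, for $\varepsilon$ below an absolute constant,*

$$2\Delta(1,G)=n(2\varepsilon^2+3\varepsilon^4)-\varepsilon^4\sum_an_a^2+O(d\varepsilon^6),$$

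*with an absolute constant in the remainder.*

Adjacent edges thus interact at fourth order. Spanning tree problems with such interactions are known to contain the Hamiltonian path problem (Assad and Xu 1992).

**Theorem 3.2.** *Fix $p\ge1$ and $c>1$. The following problems are NP-hard.*

(i) *Given $f$ satisfying (2.1), minimize $I(p,G)$ over all spanning trees.*

(ii) *Given observations $X(1),\dots,X(T)\in\{0,1\}^d$, minimize $C_T(p,G)$ over all spanning trees.*

(iii) *Given $T$ and $f$ satisfying (2.1), minimize $L_T(q,G)$ over all orders $q$ and all forests.*

*Proof.* It is NP-complete to decide whether a graph $H$ as above has a Hamiltonian path (Garey and Johnson 1979, problem GT39). Take $\varepsilon=1/N$, where $N$ is a large constant multiple of $d$. Then (3.1) satisfies (2.1).

By Lemma 3.1, every forest that maximizes $\Delta(1,G)$ is a spanning tree of $H$ and minimizes $\sum n_a^2$ among these trees. For a spanning tree,

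$$\sum_an_a^2=4d-6+\sum_a(n_a-1)(n_a-2).$$

Hence every maximizer is a Hamiltonian path if $H$ has one. With Lemma 2.3 this proves (i).

For (ii), let $e_a$ denote the unit vectors. For each ordered pair $(a,b)$ of neighbours in $H$, form the block $e_a,0,\dots,0,e_b$ of length $p+1$. Add blocks consisting of a single $e_a$ until every $e_a$ occurs $N$ times. Concatenate all blocks, separated by $p$ zero vectors. Up to lag $p$, the sample covariances of this series are $N/T$ times the covariances of $f(p\lambda)$. The criterion depends only on these lags, and the scalar factor changes it by a constant. Since all spanning trees have the same penalty, (ii) follows from the proof of (i).

For (iii), take $T=N^3$. The components are white, so $I(q,\emptyset)$ does not depend on $q$, and $\Delta(0,G)=0$. Lemma 3.1 and Lemma 2.2, the latter with the entries of $f$, give

$$2\Delta(q,G)=2n\varepsilon^2+O(d\varepsilon^4)\qquad\text{uniformly in }q\ge1 .$$

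Lowering an order $q\ge2$ to one therefore raises $I$ by $O(d\varepsilon^4)$ and lowers the penalty by at least $d\varepsilon^3/2$. For $q\le1$, the penalty is $O(d\varepsilon^3)$, which is small compared with $\varepsilon^2$. Thus a minimizer has $q=1$ and $n=d-1$, and it solves problem (i) for order one. ∎

## 4. HARDNESS OF APPROXIMATE SELECTION

For the process (3.1), all spanning trees of $H$ are nearly optimal. We now show that in general even a rough approximation is out of reach. The difficulty does not come from the individual components, whose spectra will satisfy

$$m^{-1}\le f_{aa}(\lambda)\le m\qquad\text{for all }a\text{ and }\lambda. \tag{4.1}$$

Let $\mathcal F_m$ be the class of rational spectral matrices that satisfy (4.1), satisfy (2.1) for some $c$, and have a star as conditional independence graph.

**Theorem 4.1.** *There are absolute constants $m$ and $C$ such that the following holds for all $p\ge1$ and $0<\delta<1/2$. For $f\in\mathcal F_m$ with $c\le d^{C/\delta}$, it is NP-hard to distinguish between the cases*

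(a) *$I(p,G)\le\delta\, I(p,\emptyset)$ for some tree $G$;*

(b) *$I(q,G)\ge(1-\delta)\,I(p,\emptyset)$ for all forests $G$ and all orders $q<2p$.*

**Theorem 4.2.** *There are absolute constants $m$ and $C$ such that the following holds for all $p\ge1$ and $0<\delta<1$. Unless P = NP, no polynomial time algorithm returns, for all $f\in\mathcal F_m$ with $c$ sufficiently large, a forest $\hat G$ that satisfies*

$$I(p,\hat G)\le d^{1-\delta}\min_GI(p,G)\qquad\text{or}\qquad\Delta(p,\hat G)\ge C\,\frac{\log\log c}{\log c}\,\max_G\Delta(p,G).$$

*Here $G$ ranges over all forests.*

For the proofs, we construct a spectral matrix close to a matrix $hh^*$ of rank one. A forest fits well if it supports a nonnegative definite $K\in\mathcal K(1,G)$ of large rank with $Kh=0$. Each edge contributes terms of too high an order to the diagonal of $K$. We choose $h$ so that the cancellation of these terms is the conservation law of a flow.

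In the rest of this section, $C$ and the constants in $O(\cdot)$ are absolute. A quantity is *of order one* if its modulus lies between two positive absolute constants, uniformly in $\lambda$.

**The graph.** We encode a Boolean formula in conjunctive normal form by two paths, following Even et al. (1976). Take one node for each occurrence of a literal, together with nodes $s$, $u_0,\dots,u_n$ and $v_0,\dots,v_r$. Here $n$ and $r$ are the numbers of variables and clauses. We identify $u_n=v_0=o$ and put $t=v_r$. The arcs are coloured red or blue.

- A red directed path, the *padding*, leads from $s$ to $u_0$. Its length will be chosen later.
- Two red directed paths lead from $u_{i-1}$ to $u_i$. One visits the positive occurrences of variable $i$ and the other its negative occurrences.
- For each occurrence $y$ in clause $j$, there are blue arcs $v_{j-1}\to y\to v_j$.

A red path from $s$ to $o$ picks one literal of each variable, which we declare false. A blue path from $o$ to $t$ picks one occurrence in each clause. This remains so if directions are ignored. Hence the formula is satisfiable if and only if two such paths meet only in $o$.

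We replace every arc by a directed path of four arcs of the same colour. The old nodes have level $0$ and the new ones have levels $1,2,3$, so every arc raises the level by one modulo four.

The undirected graph $H$ has three kinds of vertices:

- the nodes;
- for each arc $u\to v$, a midpoint $[uv]=[vu]$ joined to $u$ and $v$;
- four extra vertices $s',t',o',o''$, attached to $s,t,o,o'$ respectively.

Let $d$ be the number of vertices and $d_1$ the number of those not on the padding.

A forest $G$ on these $d$ vertices need not be a subgraph of $H$. We call it *linked* if it contains a red path of $H$ from $s$ to $o$ and a blue path of $H$ from $o$ to $t$. These paths have no common edge, so in a forest they can meet only in $o$. Thus a linked forest yields a satisfying assignment.

**The process.** To every node or extra vertex $v$ we assign two numbers $\alpha_v,\beta_v$. The moduli of all these numbers are distinct multiples of $1/(8d)$ in $[1/4,1/2]$. Their signs are as follows.

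| | level 0 | level 1 | level 2 | level 3 | $s',o''$ | $t',o'$ |
|---|---|---|---|---|---|---|
| $\alpha_v$ | + | + | − | − | − | + |
| $\beta_v$ | + | − | + | − | + | + |

With $x=\cos\lambda$, put

$$\mu_v=\frac{1+\alpha_vz}{1+\beta_vz},\qquad P_v(x)=1+\alpha_v^2+2\alpha_vx,\qquad Q_v(x)=1+\beta_v^2+2\beta_vx .$$

On the unit circle, $P_v=|1+\alpha_vz|^2$ and $Q_v=|1+\beta_vz|^2$. We represent red by $\kappa=3$ and blue by $\kappa=4$. The values $P_v(\kappa)$ and $Q_v(\kappa)$ are of order one and have the signs of $\alpha_v$ and $\beta_v$.

For a node $v$, a midpoint $[uv]$ of colour $\kappa$, and an extra vertex $l$ attached to a vertex $a$, define

$$h_v=\mu_v,\qquad h_{[uv]}=\frac{\mu_u\mu_v}{\kappa-x},\qquad h_l=h_a\,\frac{\mu_lQ_l}{\pi_l},$$

where

$$\pi_{s'}=3-x,\qquad\pi_{t'}=4-x,\qquad\pi_{o'}=(3-x)(4-x),\qquad\pi_{o''}=1 .$$

Every entry of $h$ is of order one and has a derivative bounded by $C$. For rational $0<\varepsilon\le d^{-2}$, let

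$$f=hh^*+\varepsilon(\mathbb 1_d-e_se_s'). \tag{4.2}$$

Each $X_a$ with $a\ne s$ is then a filtered version of $X_s$ plus independent white noise. Hence $f\in\mathcal F_m$ for an absolute constant $m$, and $\det f=|h_s|^2\varepsilon^{d-1}$. Moreover $f\le Cd\,\mathbb 1_d$ and $f^{-1}\le Cd\varepsilon^{-1}\mathbb 1_d$, so (2.1) holds with $c=\varepsilon^{-2}$ for large $d$.

**Flows.** Every $h_a$ is a positive function times $\prod_{i\in S_a}\mu_i$, where

$$S_v=\{v\},\qquad S_{[uv]}=\{u,v\},\qquad S_l=S_a\cup\{l\}\ \text{ for } l \text{ attached to } a.$$

These sets are distinct. Two of them differ in exactly one element if and only if the vertices are adjacent in $H$. For an edge with $S_b=S_a\cup\{i\}$, put

$$k_{ab}=(1+\alpha_i/z)(1+\beta_iz),\qquad k_{ba}=\overline{k_{ab}} .$$

For both orientations of an edge, let $B_{ab}=k_{ab}h_b/h_a$. Explicitly,

$$B_{u,[uv]}=\frac{P_v}{\kappa-x},\quad B_{[uv],u}=(\kappa-x)Q_v,\quad B_{al}=\frac{P_lQ_l}{\pi_l},\quad B_{la}=\pi_l . \tag{4.3}$$

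These functions are positive and of order one, and $B_{ab}B_{ba}=|k_{ab}|^2$.

Given real weights $w_{ab}=w_{ba}$ on the edges of $H$, let $K^w$ be the sum over all edges of the blocks

$$w_{ab}\begin{pmatrix}B_{ab}&-k_{ab}\\-k_{ba}&B_{ba}\end{pmatrix}, \tag{4.4}$$

placed in rows and columns $a,b$. Then $K^wh=0$, and $K^w$ is nonnegative definite if $w\ge0$. Its off-diagonal entries have lag at most one. By (4.3), its diagonal entries are linear combinations of

$$1,\qquad x,\qquad x^2,\qquad(3-x)^{-1},\qquad(4-x)^{-1}. \tag{4.5}$$

Thus $K^w\in\mathcal K(1,H)$ if and only if the coefficients of the last three functions vanish.

For nodes $u,v$ joined, in either direction, by an arc of colour $\kappa$, define

$$F_{uv}=w_{u,[uv]}\,P_u(\kappa)P_v(\kappa)/\beta_u .$$

Let $\operatorname{div}_\kappa(u)$ be the sum of $F_{uv}$ over the arcs of colour $\kappa$ at $u$.

**Lemma 4.3.** *Up to factors of order one, the coefficients of the last three functions in (4.5) on the diagonal of $K^w$, other than those that vanish identically, are*

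$$F_{uv}+F_{vu},\qquad\operatorname{div}_\kappa(u)-\gamma_\kappa(u)\,w_{uu'},\qquad w_{oo'}+4\alpha_{o''}\beta_{o''}w_{o'o''}. \tag{4.6}$$

*Here $\gamma_3(s),\gamma_4(o)>0$ and $\gamma_3(o),\gamma_4(t)<0$ are of order one. For all other pairs $(\kappa,u)$ the term with $\gamma_\kappa(u)$ is absent.*

**Lemma 4.4.** *If the formula is satisfiable, there are a subtree $G_0$ of $H$ containing the padding and weights $w$ such that $K^w\in\mathcal K(1,G_0)$. The weights are positive and of order one on $G_0$ and vanish elsewhere.*

The converse has to cover arbitrary forests and approximate solutions of $Kh=0$.

**Lemma 4.5.** *If a forest $G$ is not linked, then $\langle h^*Kh\rangle\ge d^{-C}\langle\operatorname{tr}K\rangle$ for every nonnegative definite $K\in\mathcal K(1,G)$.*

*Proof of Theorem 4.1.* By Lemma 2.3 we may take $p=1$. Let $\ell=\log(1/\varepsilon)$. The univariate prediction variances lie in $[m^{-1},m]$, and so

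$$2I(1,\emptyset)=(d-1)\ell+O(d). \tag{4.7}$$

Suppose that the formula is satisfiable. Let the tree $G_0$ of Lemma 4.4 have $d_0\ge d-d_1$ vertices, and put $K=\mathbb 1_d+K^w/\varepsilon$. Since $K^wh=0$, we have $\operatorname{tr}(Kf)=O(d)$.

Choose a root of $G_0$ and consider the principal minor of $K^w$ on its other $d_0-1$ vertices. The blocks (4.4) have rank one, so Gaussian elimination of a leaf removes its block. The minor is therefore $\prod_a w_{ab}B_{ab}$, where $b$ is the parent of $a$, and it is at least $C^{-d}$. As $\det K$ is the sum of all principal minors of $K^w/\varepsilon$, we obtain $\log\det K\ge(d_0-1)\ell-Cd$. Hence every spanning tree $G\supseteq G_0$ satisfies

$$2I(1,G)\le d_1\ell+Cd. \tag{4.8}$$

Now let $G$ be any forest that is not linked, and let $\tau=d^{-C}$ be the constant in Lemma 4.5. We have $f\ge hh^*$ and $\tau y-\log y\ge1+\log\tau$ for $y>0$. Thus every positive definite $K\in\mathcal K(1,G)$ satisfies

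$$2J(K,f)\ge\langle\tau\operatorname{tr}K-\log\det K\rangle-d-\langle\log\det f\rangle\ge d\log\tau-\langle\log\det f\rangle .$$

With (4.7), this gives

$$\Delta(1,G)\le C\,d\log d. \tag{4.9}$$

Choose the padding so that $d$ is large and at least $4d_1/\delta$. Let $\varepsilon=d^{-j}$ with $j=\lceil C'/\delta\rceil$ for a large absolute constant $C'$. By (4.7) and (4.8), a satisfiable formula leads to case (a). For an unsatisfiable formula no forest is linked, and (4.9) gives case (b). The matrix (4.2) can be written down in polynomial time. ∎

*Proof of Theorem 4.2.* Again let $p=1$. Choose $d$ large and at least $(2d_1)^{2/\delta}$, and let $\varepsilon=2^{-d}$, so that $\log c$ is of exact order $d$. For a satisfiable formula, (4.7) and (4.8) give

$$\min_GI(1,G)\le Cd^{1+\delta/2},\qquad\max_G\Delta(1,G)\ge d^2/8 .$$

By (4.7) and (4.9), a forest that is not linked has $I(1,G)\ge d^2/4$ and $\Delta(1,G)\le Cd\log d$. If the constant in the theorem is large enough, either guarantee therefore forces $\hat G$ to be linked. Testing whether $\hat G$ is linked then decides satisfiability in polynomial time. ∎

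## 5. AN APPROXIMATELY OPTIMAL TREE

The processes (4.2) have strongly coherent components. We now show that some ill-conditioning is necessary for such a gap. Put

$$\rho_{ab}=\sum_{|u|\le p}R_{ab}(u)^2,\qquad\rho(G)=\sum_{a-b}\rho_{ab}.$$

**Theorem 5.1.** *Suppose that (2.1) and (4.1) hold. There is a constant $C$, depending only on $p$ and $m$, such that for every forest $G$*

$$C^{-1}\rho(G)\le\Delta(p,G)\le C(1+\log c)\,\rho(G).$$

*In particular, a maximum weight spanning tree $\hat G$ for the weights $\rho_{ab}$ satisfies*

$$\Delta(p,\hat G)\ge\frac{\max_G\Delta(p,G)}{C^2(1+\log c)} .$$

*Proof.* The symmetric Toeplitz matrices of size $p+1$ with eigenvalues in $[m^{-1},m]$ form a compact set. The Yule-Walker spectrum is positive and jointly continuous in this matrix and in $\lambda$. Hence $M^{-1}\le f_a^{(p)}\le M$ for some $M\ge m$ depending only on $p$ and $m$. Let $q_{ab}=\sum_{|u|\le p}R_{ab}(u)z^u$ and $\nu=2p+1$. Then $\langle|q_{ab}|^2\rangle=\rho_{ab}$ and $|q_{ab}|^2\le\nu\rho_{ab}$.

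For the lower bound, choose a root in each component of $G$. With $\theta=1/(\nu M^2)$, define $K\in\mathcal K(p,G)$ by

$$K_{ab}=-\theta q_{ab}\ \text{ on the edges},\qquad K_{aa}=\frac1{f_a^{(p)}}+\theta^2\nu M\sum_{b\text{ child of }a}\rho_{ab}.$$

Eliminate the vertices from the leaves upwards. By induction, the pivot at $a$ is at least $1/f_a^{(p)}$, because eliminating a child $b$ subtracts at most $\theta^2|q_{ab}|^2M$. Thus $K$ is positive definite and $\det K\ge\prod_a1/f_a^{(p)}$. Comparing $K$ with the optimal diagonal matrix, whose entries are $1/f_a^{(p)}$, we obtain

$$2\Delta(p,G)\ge(2\theta-\theta^2\nu M^2)\rho(G)=\theta\rho(G).$$

For the upper bound, call an edge of $G$ strong if $\rho_{ab}>\theta/2$, and weak otherwise. Take $g_{ab}=f_{ab}$ on strong edges and $g_{ab}=q_{ab}$ on weak edges. Take $g_{aa}=f_{aa}$ if $a$ lies on a strong edge, and $g_{aa}=f_a^{(p)}$ otherwise.

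On a weak edge, $r_{ab}\le M^2|q_{ab}|^2\le1/2$. On a strong edge, $1-r_{ab}\ge(cM)^{-2}$. Hence $g$ is admissible. A weak edge contributes at most $M^2\rho_{ab}$ to $D(g)$. A strong edge together with its endpoints contributes at most $\log c+3\log M$, and there are at most $2\rho(G)/\theta$ strong edges. The assertion follows from Lemma 2.2. ∎

By Theorem 4.2, the factor $\log c$ cannot be improved by more than a factor of order $\log\log c$ unless P = NP. Our hardness results concern fits whose order is less than twice that of the competing tree. We do not know whether allowing a larger fixed multiple of the order makes the problem tractable.

## APPENDIX. PROOFS OF THE LEMMAS

*Proof of Lemma 2.2.* For $K\in\mathcal K(p,G)$, admissibility gives $\langle\operatorname{tr}(Kf)\rangle=\langle\operatorname{tr}(Kg)\rangle$. Hence

$$J(K,f)=J(K,g)+\tfrac12\langle\log\det g-\log\det f\rangle .$$

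For the empty graph, $\operatorname{diag}(f_a^{(p)})$ is admissible and its inverse belongs to the model. Therefore

$$2I(p,\emptyset)=\Big\langle\sum_a\log f_a^{(p)}-\log\det f\Big\rangle .$$

With (2.2), we obtain $I(p,\emptyset)-J(K,f)=D(g)-J(K,g)$. Both inequalities follow, since $J(K,g)\ge0$. ∎

*Proof of Lemma 2.3.* The functional $J(\cdot,\tilde f)$ is convex and invariant under the shift $\lambda\mapsto\lambda+2\pi/p$. Averaging $K$ over these shifts therefore does not increase it. The average is positive definite and has the form $K_1(p\lambda)$ with $K_1\in\mathcal K(\lfloor q/p\rfloor,G)$. For every such matrix, $J(K_1(p\,\cdot),\tilde f)=J(K_1,f)$. ∎

*Proof of Lemma 3.1.* Take $g_{aa}=1+2\varepsilon^2n_a\cos2\lambda$, and $g_{ab}=f_{ab}$ on the edges of $G$. This is admissible for $p=1$. We have $f_a^{(1)}=1$ and

$$-\langle\log g_{aa}\rangle=\varepsilon^4n_a^2+O(\varepsilon^6).$$

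Edges outside $H$ have $r_{ab}=0$. For an edge of $G\cap H$,

$$r_{ab}=4\varepsilon^2\cos^2\lambda\,\big(1-2\varepsilon^2(n_a+n_b)\cos2\lambda\big)+O(\varepsilon^6).$$

Since $\langle4\cos^2\lambda\cos2\lambda\rangle=1$ and $\langle\cos^4\lambda\rangle=3/8$,

$$-\langle\log(1-r_{ab})\rangle=2\varepsilon^2+3\varepsilon^4-2\varepsilon^4(n_a+n_b)+O(\varepsilon^6).$$

The sum of $n_a+n_b$ over these edges is $\sum_a n_a^2$. Hence $2D(g)$ has the asserted expansion.

Let $K$ have diagonal entries $1+2\varepsilon^2n_a$, entries $-2\varepsilon\cos\lambda$ on $G\cap H$, and zeros elsewhere. Then $K\in\mathcal K(1,G)$, and $K=\mathbb 1_d+O(\varepsilon)$ in operator norm. By (2.3) and $4\cos^2\lambda=2+2\cos2\lambda$, the entries of $K-g^{-1}$ are $O(\varepsilon^3)$. At most four of them are nonzero in each row. The eigenvalues of $Kg$ are thus $1+O(\varepsilon^3)$, and $J(K,g)=O(d\varepsilon^6)$. Lemma 2.2 completes the proof. ∎

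*Proof of Lemma 4.3.* We use (4.3). At a midpoint $[uv]$, the diagonal entry is a polynomial in $x$. Its coefficient of $x^2$ is

$$-2\big(\beta_vw_{u,[uv]}+\beta_uw_{v,[uv]}\big)=-\frac{2\beta_u\beta_v}{P_u(\kappa)P_v(\kappa)}\,(F_{uv}+F_{vu}).$$

At a node $u$ there is no term $x^2$. The edges to midpoints contribute

$$\sum_vw_{u,[uv]}P_v(\kappa)=\frac{\beta_u}{P_u(\kappa)}\operatorname{div}_\kappa(u)$$

to the coefficient of $(\kappa-x)^{-1}$. For $(\kappa,u)=(3,s),(3,o),(4,o),(4,t)$, the edge $u-u'$ adds $w_{uu'}$ times, respectively,

$$P_{s'}(3)Q_{s'}(3)<0,\quad P_{o'}(3)Q_{o'}(3)>0,\quad-P_{o'}(4)Q_{o'}(4)<0,\quad P_{t'}(4)Q_{t'}(4)>0 .$$

These nodes have level $0$, so $\beta_u/P_u(\kappa)>0$. This gives the stated signs of $\gamma_\kappa(u)$.

The entry at $o'$ is $w_{oo'}(3-x)(4-x)+w_{o'o''}P_{o''}Q_{o''}$, which yields the last quantity in (4.6). The entries at $s'$, $t'$ and $o''$ have degree at most one in $x$. ∎

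*Proof of Lemma 4.4.* Let $G_0$ consist of a red and a blue path that meet only in $o$, together with the four extra edges. Put $F_{uv}=1$ and $F_{vu}=-1$ for each arc $u\to v$ on these paths, and $F=0$ elsewhere. By the table of signs, every arc $u\to v$ has $\alpha_u\alpha_v\beta_u>0$ and $\alpha_u\alpha_v\beta_v<0$. The corresponding weights on the paths are therefore positive and of order one.

The only nonzero divergences are

$$\operatorname{div}_3(s)=\operatorname{div}_4(o)=1,\qquad\operatorname{div}_3(o)=\operatorname{div}_4(t)=-1 .$$

Multiply the red flow by $|\gamma_3(o)|$ and the blue flow by $\gamma_4(o)$, and set

$$w_{oo'}=1,\quad w_{ss'}=\frac{|\gamma_3(o)|}{\gamma_3(s)},\quad w_{tt'}=\frac{\gamma_4(o)}{|\gamma_4(t)|},\quad w_{o'o''}=\frac1{4|\alpha_{o''}\beta_{o''}|}.$$

Then all quantities in (4.6) vanish. ∎

*Proof of Lemma 4.5.* Let $K\in\mathcal K(1,G)$ and $\eta=\max_a\sup_\lambda|(Kh)_a|$. We write $y\approx y'$ if $|y-y'|\le d^C\eta$, uniformly in $\lambda$. The constant $C$ increases only a bounded number of times. We first show that all entries of $K$ are $\approx0$.

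*Step 1: off-diagonal entries.* Delete an edge $a-b$ from $G$, and let $U$ be the resulting component of $a$. Since $G$ is a forest,

$$\sum_{v\in U}\bar h_v(Kh)_v=h_U^*K_{UU}h_U+\bar h_aK_{ab}h_b .$$

The first term on the right is real, so $\operatorname{Im}(\bar h_aK_{ab}h_b)\approx0$.

Let $S_a$ and $S_b$ differ in $j$ elements, so that $1\le j\le5$. Then $h_b/h_a$ is a positive function times $Y(z)/Z(z)$. Here $Y$ and $Z$ are each products of $j$ factors $1+\zeta z$, and the $2j$ numbers $\zeta$ are distinct members of the family $\{\alpha_v,\beta_v\}$. Thus $\bar h_ah_b$ is a positive function of order one times $W(z)=Y(z)Z(1/z)$. Regarding $K_{ab}$ as a Laurent polynomial in $z$, we get

$$K_{ab}(z)W(z)-K_{ab}(1/z)W(1/z)\approx0$$

on the unit circle. The left side has bounded degree, so the same holds for $1/4\le|z|\le4$.

The function $W(1/z)$ has $2j$ real zeros in this annulus. They are at distance at least $1/(8d)$ from each other and from the zeros of $W(z)$. Hence $K_{ab}\approx0$ at these points. Now $zK_{ab}(z)$ is a polynomial of degree at most two. If $j\ge2$, Lagrange interpolation gives $K_{ab}\approx0$.

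If $j=1$, then $a-b$ is an edge of $H$, and the two points are the zeros of $k_{ab}$. Define the real number $w_{ab}$ by requiring $K_{ab}=-w_{ab}k_{ab}$ at $z=1$. Interpolation at the three points gives $K_{ab}\approx-w_{ab}k_{ab}$.

*Step 2: diagonal entries.* Put $w_{ab}=0$ on the edges of $H$ that are not in $G$. By Step 1, $K\approx K^w$ off the diagonal. Since $Kh\approx0=K^wh$, the same holds on the diagonal. The entries $K_{aa}$ have degree at most one in $x$, and the five fixed functions (4.5) are linearly independent. By Lemma 4.3, all quantities in (4.6) are $\approx0$.

*Step 3: the flow vanishes.* Let $\Gamma_\kappa$ be the forest on the nodes formed by those arcs of colour $\kappa$ whose two halves both belong to $G$. For any other arc of this colour, one of $F_{uv}$ and $F_{vu}$ is zero, so both are $\approx0$. Summing the divergences over a set $U$ of nodes, we obtain

$$\sum_{u\in U}\gamma_\kappa(u)w_{uu'}\approx\sum_{u\in U,\ v\notin U,\ u-v\in\Gamma_\kappa}F_{uv}. \tag{A.1}$$

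The left side involves only the terminals of colour $\kappa$, which are $s,o$ for red and $o,t$ for blue.

As $G$ is not linked, there is a colour whose terminals lie in different components of $\Gamma_\kappa$. Taking for $U$ the component of $o$ gives $w_{oo'}\approx0$. Taking for $U$ the set of all nodes, for each colour in turn, gives $w_{ss'}\approx0$ and $w_{tt'}\approx0$. The left side of (A.1) is now $\approx0$ for every $U$ and both colours.

For an edge $u-v$ of $\Gamma_\kappa$, let $U$ be the component of $u$ after this edge is deleted. Then (A.1) gives $F_{uv}\approx0$. Finally, $w_{o'o''}\approx0$ by (4.6). Hence $w\approx0$ and $K\approx0$.

*Step 4: integration.* Let $K\ne0$ be nonnegative definite, and normalize it so that $\max_{a,b}\sup_\lambda|K_{ab}|=1$. We have shown that $\eta\ge d^{-C}$. By the Cauchy-Schwarz inequality,

$$|(Kh)_a|^2\le K_{aa}\,h^*Kh\le h^*Kh .$$

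Thus $h^*Kh\ge d^{-2C}$ at some frequency. This function is nonnegative and has derivative $O(d^2)$, so its average is at least $d^{-C'}$ for an absolute constant $C'$. Since $\operatorname{tr}K\le d$, the lemma follows. ∎

## REFERENCES

Assad, A. and Xu, W. (1992). The quadratic minimum spanning tree problem. *Naval Research Logistics* **39**, 399–417.

Avventi, E., Lindquist, A. and Wahlberg, B. (2013). ARMA identification of graphical models. *IEEE Transactions on Automatic Control* **58**, 1167–1178.

Bach, F. R. and Jordan, M. I. (2004). Learning graphical models for stationary time series. *IEEE Transactions on Signal Processing* **52**, 2189–2199.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* **14**, 462–467.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

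Dasgupta, S. (1999). Learning polytrees. In *Proceedings of the 15th Conference on Uncertainty in Artificial Intelligence*.

Edwards, D., de Abreu, G. C. G. and Labouriau, R. (2010). Selecting high-dimensional mixed graphical models using minimal AIC or BIC forests. *BMC Bioinformatics* **11**, 18.

Eichler, M. (n.d.). Graphical interaction models for time series: parameter estimation and model selection. Preprint, The University of Chicago.

Eichler, M. (2006). Fitting graphical interaction models to multivariate time series. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6839.

Even, S., Itai, A. and Shamir, A. (1976). On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* **5**, 691–703.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman, San Francisco.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press, Oxford.

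Materassi, D. and Innocenti, G. (2010). Topological identification in networks of dynamical systems. *IEEE Transactions on Automatic Control* **55**, 1860–1871.

Meek, C. (2001). Finding a path is harder than finding a tree. *Journal of Artificial Intelligence Research* **15**, 383–389.

Quinn, C. J., Kiyavash, N. and Coleman, T. P. (2013). Efficient methods to compute optimal tree approximations of directed information graphs. *IEEE Transactions on Signal Processing* **61**, 3173–3182.

Songsiri, J. and Vandenberghe, L. (2010). Topology selection in graphical models of autoregressive processes. *Journal of Machine Learning Research* **11**, 2671–2705.

Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence* **143**, 123–138.

Zheng, Y. and Fantuzzi, G. (2023). Sum-of-squares chordal decomposition of polynomial matrix inequalities. *Mathematical Programming* **197**, 71–108.
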